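# Trading Rounds for Payments: A Planted-Test Incentive Mechanism for Private Distribution Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform wants to learn a distribution on $M$ letters to $\ell_1$ error $\alpha$. It buys data from individuals who choose their own privacy-preserving randomizers and can be neither audited nor fined. We ask two questions: *how large must the budget be?* and *does it help to collect the data in several rounds?*

We answer both up to absolute constant factors in the following setting. The prior is uniform on the simplex, $M$ is even, $\alpha\le 1/50$, and reports must be $\epsilon$-locally private with $\epsilon\le1$. The privacy cost $g$ is known, convex, and grows at most quadratically. Each individual reports once and knows her round, and the budget must hold on every outcome. The minimum budget over all $r$-round mechanisms, crowd sizes and Nash equilibria is then of order

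$$\frac{g(\epsilon)M^2}{\epsilon^3\alpha^2}\,\max\left\{1,\ \alpha\left(\frac{M}{\alpha^2\log\frac{M}{\alpha\epsilon}}\right)^{1/(2^{r+1}-2)}\right\}.$$

For fixed $\alpha$, $\epsilon$ and $g$, one, two and three rounds cost $M^{5/2}$, $M^{13/6}$ and $M^{29/14}$, up to logarithmic factors. Reaching the optimal order $M^2$ takes $\log_2\log M\pm O(1)$ rounds. Interaction is known not to reduce the order of the number of reports this task needs, yet it reduces their price polynomially. The matching mechanism, PLANT, starts with winners-take-all contests and then hides what it has learned inside later queries.

## 1. INTRODUCTION

Crowd-powered systems learn about a population from reports that are randomized on the users' own devices. If privacy loss is costly and the user controls the randomization, she will send pure noise unless an informative report pays better. Wang, Ying and Zhang [21] studied the least total payment that achieves a given accuracy when both the unknown state and the private data are single bits. Jiang, Wang, Zhou, He and Ying [15] moved to general alphabets. They gave a lower bound on the payment for one report, a winners-take-all mechanism (WINTALL), and an application to private discrete distribution estimation.

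This paper determines the cost of that estimation task as a whole. Three features separate it from the pricing of a single report.

- The individual can use any randomizer. In [15] she only chooses the parameter of a fixed one.
- A private report says very little about a high-dimensional parameter. Even a platform that eventually learns the parameter can barely tell an honest report from an invented one.
- The platform chooses the questions. Data it has already bought can be used to ask questions on which invented answers are easier to detect.

The last two features interact. Let $n_0=M^2/\epsilon^2$, the order of the number of reports needed for constant accuracy. If a question is chosen without knowledge of the distribution, the likelihood ratio of an honest answer to an invented one is typically $1\pm O(\epsilon/\sqrt M)$. If the platform already holds $yn_0$ reports, with $1/M\le y\le1$, it can raise this ratio to about $1\pm\epsilon\sqrt y$. The price of further reports is then proportional to $1/\sqrt y$. A normalized budget $b$ therefore lets the stock of data grow as $y_t\approx b\sqrt{y_{t-1}}$. We prove that this growth can be attained and that no mechanism exceeds it.

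### 1.1 Main Results

All results concern $\epsilon\le1$, $\alpha\le1/50$, nonnegative payments, and the convex, at most quadratic costs of Section 2. The upper bounds take $M$ even.

- **A lower bound for every number of rounds (Theorem 1).** Under the uniform prior, if individuals know their rounds, every mechanism needs a budget of at least the order shown in the abstract. This holds for any crowd size, queries, report alphabets and equilibrium. It holds even if a genie reveals the true distribution when payments are made.

- **A matching mechanism (Theorem 2).** PLANT attains the bound with a finite crowd and no ground truth. When the others use the intended randomizer, it is each individual's unique best response among all channels. Moreover, one choice of prizes induces at least the target quality for all beliefs that treat the letters symmetrically and expect the distribution to be a constant distance from uniform.

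- **Expected payments (Theorem 3).** For the expected-payment objective of [15, 21], again under the uniform prior, one round still costs a factor $M^{1/2-o(1)}$ more than two, provided prizes are at most $\exp(M^{o(1)})$ and $\alpha,\epsilon,g$ are fixed. Two rounds are order-optimal for this objective. They are also order-optimal under a hard budget if individuals cannot tell which round they are in.

### 1.2 Related work

The closest papers are [15] and [21]. We take the unrestricted strategies and the payment–accuracy question from [21], the estimation problem from [15], and the idea of a genie-aided bound from both. Both papers use one round. Ghosh et al. [10] buy unverifiable private bits through a trusted curator, and Cai et al. [6] pay for effort under additive noise. Recent work treats procurement auctions for data of unknown quality [14] and sequential contracts under a budget [8]. To our knowledge, no earlier work determines how the payment for private estimation depends on the alphabet size, even for one round, or gives a tight tradeoff between this payment and the number of rounds.

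With obedient users the task needs $\Theta(M^2/(\alpha\epsilon)^2)$ reports [7, 16]. Acharya et al. [1] showed that sequential interaction does not change this order. Randomized response to a random sign query is a standard tool [4]. Berrett and Butucea [5] use queries built from a first-stage estimate to speed up private testing.

Mixing test questions into a batch is common in crowdsourcing [18], and Goel and Faltings [11] reuse workers' answers as tests, starting from a few gold tasks. In our setting there is no gold task, and one bit must serve as both test and data. Liu and Chen [17] use rounds for another purpose, to learn workers' costs. Zhang and Schoenebeck [22] use tournaments to lower payments under limited liability. Doubly exponential schedules are familiar from batched bandits [19]. Theorem 3 uses the known ideas of rare spot checks [9] and rank uncertainty [13].

Our lower bound adapts three tools: Fisher information bounds under local privacy [3], the passage from Fisher information to mutual information through a logarithmic Sobolev inequality [2], and the information bound on adaptively selected statistics [20].

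## 2. MODEL

The parameter $\Theta$ is a random distribution on $[M]=\{1,\dots,M\}$, with $M\ge2$. Unless stated otherwise, the common prior of $\Theta$ is uniform on the simplex. Given $\Theta$, the private data $S_i$ are independent with law $\Theta$. We write $u=(1/M,\dots,1/M)$ and fix $\epsilon\in(0,1]$ and $\alpha\in(0,1/50]$. Logarithms are natural, and $c,C$ denote positive absolute constants.

### 2.1 Budget-Limited Platform

An *$r$-round mechanism* has finitely many individuals, each assigned to one of $r$ rounds, and a private random seed $\omega$. In round $t$ the platform sends each individual of that round a query, which is an arbitrary measurable function of $\omega$ and the reports of earlier rounds. The query specifies a finite set of allowed reports. A one-element set means that the individual is not called.

Individual $i$ returns a report $X_i$. At the end, the platform computes an estimate $\hat\theta\in\mathbb R^M$ and payments $R_i\ge0$ from $\omega$ and all reports. The mechanism has *budget* $B$ if $\sum_iR_i\le B$ on every outcome.

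### 2.2 Strategic Individuals

An individual knows the mechanism, her round and her query. Before looking at $S_i$, she chooses any channel $Q(x\mid s)$, possibly at random, and then reports $X_i\sim Q(\cdot\mid S_i)$. The *level* of the channel is

$$\xi(Q)=\max_{x,s,s'}\log\frac{Q(x\mid s)}{Q(x\mid s')},$$

with $0/0=1$. She maximizes the expectation of $R_i-g(\xi(Q))$. A constant report is free, so participation is always rational.

The cost $g$ is convex, differentiable and strictly increasing, with $g(0)=0$, $g(\infty)=\infty$, and $\xi g'(\xi)\le2g(\xi)$ on $(0,1]$. Examples are $\xi^p$ for $1\le p\le 2$, and $e^\xi-1$. Since $g(\xi)/\xi^2$ is nonincreasing on $(0,1]$,

$$g(\xi)\ge g(\epsilon)(\xi/\epsilon)^2\qquad(0\le\xi\le\epsilon).\tag{1}$$

### 2.3 Minimum Budget Incentive Mechanism

A mechanism together with one of its Nash equilibria is *feasible* if the channels used have level at most $\epsilon$ almost surely, and

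$$\mathbb E\|\hat\theta-\Theta\|_1\le\alpha .$$

Let $B_r^*$ be the infimum of the budgets of feasible $r$-round mechanisms.

Remarks on the assumptions:

- The bound $\epsilon$ is the privacy guarantee of the system. The platform is free to buy lower levels, and different levels from different individuals.
- The platform may select the equilibrium, as in [15, 21]. This strengthens the lower bound. Our mechanism also has uninformative equilibria.
- The bias-free condition of [15] asks for incentives under every belief. With unrestricted channels this is impossible. An individual who is certain that $\Theta=\theta$ can replace $S_i$ by a fresh draw from $\theta$, which keeps her expected payment and removes her cost.

We therefore call a belief *$\delta$-admissible* if it is invariant under permutations of the letters and satisfies $\mathbb E\|\Theta-u\|_1\ge\delta$. The uniform prior has $\mathbb E\|\Theta-u\|_1=2(1-1/M)^M\ge1/2$, so it is $\frac12$-admissible.

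## 3. A PLANTED-TEST INCENTIVE MECHANISM

We begin with the lower bound. Define

$$n_0=\frac{M^2}{\epsilon^2},\qquad \Lambda=\log\frac{M}{\alpha\epsilon},\qquad \eta=\frac\Lambda M,\qquad \beta_r=\frac1{2^{r+1}-2},$$

$$F_r=\max\left\{\alpha^{-2},\ \alpha^{-1}(\alpha^2\eta)^{-\beta_r}\right\}.$$

**THEOREM 1.** *In the model of Section 2 with the uniform prior, for all $M\ge2$ and $r\ge1$,*

$$B_r^*\ \ge\ c\,\frac{g(\epsilon)}{\epsilon}\,n_0F_r .$$

*The bound remains valid if the payments may also depend on $\Theta$.* □

The proof is in Appendix A.

Theorem 1 shows that knowing $\Theta$ at payment time is not enough. The knowledge has to be used when the query is written. The query must also collect new information, and the individual must be unable to separate the part that tests her from the part that collects. The following construction does this.

Let $M$ be even. A vector $v\in\{\pm1\}^M$ is *balanced* if its entries sum to zero. Given such a query, $\mathrm{RR}_\xi$ is the channel that reports $v(S)$ with probability $e^\xi/(1+e^\xi)$ and $-v(S)$ otherwise. Put

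$$\tau=\tanh(\epsilon/2),\qquad \gamma=\frac{\tau M}{2(M-1)}\ge\frac\epsilon5 .$$

A *key* is a family of signs $\kappa(s,s')=-\kappa(s',s)$ for $s\ne s'$. It records a guess of which letter in each pair is more popular.

**From a key to a query.** Draw a uniform perfect matching of $[M]$ and a secret fair sign $\sigma$. Mark each matched pair as *test* or *fresh* by an independent fair coin.

- On a test pair $\{s,s'\}$, set $v(s)=-v(s')=\sigma\kappa(s,s')$.
- On a fresh pair, set $v(s)=-v(s')$ equal to an independent fair sign.

The individual sees only $v$ and reports $X\in\{\pm1\}$. Let $w$ equal $v$ on fresh pairs and $0$ elsewhere. The platform records the *sample* $V=Xw$.

**From samples to a key.** If the number of samples is even, discard one. For each unordered pair $\{s,s'\}$, each sample casts an independent random vote in $\{\pm1\}$ with mean $(V(s)-V(s'))/2$. The majority is $\kappa(s,s')$.

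**Parameters.** Fix $\delta\in(0,2]$ and set

$$c_0=\frac{\delta^2}{500},\qquad \ell=\min\{\lceil M/8\rceil,\lceil\Lambda/4\rceil\},\qquad h=\frac{\sqrt{M\ell}}4 .$$

Let $p_0$ be the probability that two independent uniform balanced vectors have inner product at least $h$, and let $m=\lceil c_0/(4p_0)\rceil$. The schedule is

$$a_j=4^{1-j}F_r^2\,(2\alpha F_r)^{-2^{j+1}},\qquad T=\min\{j\ge1:a_j\le\eta\},\qquad N_t=\lceil16n_0a_{T-t}\rceil,\tag{2}$$

with $N_1$ rounded up to a multiple of $m$.

**A Planted-Test Incentive Mechanism (PLANT), with prizes $A_1,\dots,A_T$**

1. In round 1, query $N_1$ individuals, each from her own uniformly random key. Divide them into fixed groups of size $m$.
2. In round $t=2,\dots,T$, build a key from the samples of round $t-1$ and draw $N_t$ independent queries from it. Pay $A_t$ to each individual whose report equals her secret sign $\sigma$.
3. For each first-round group, build a key $\kappa$ from the samples of the round-$T$ individuals outside the group. Draw a new uniform matching and set $k(s)=-k(s')=\kappa(s,s')$ on all its pairs. The members with $X_i\langle v_i,k\rangle\ge h$ are the winners and share $A_1$ equally. The other members receive nothing.
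4. Output $\hat\theta=u+(\gamma N_T)^{-1}\sum_iV_i$, where the sum is over round $T$. □

**THEOREM 2.** *Let $M$ be even, and let $\epsilon,\alpha,g$ be as in Section 2. PLANT uses $T\le r$ rounds. There are prizes $\bar A_t$, depending only on $M,\alpha,\epsilon,r,\delta$ and $g'(\epsilon)$, with the following properties.*

*(a) If $A_t\le\bar A_t$ for all $t$, the total payment is always at most $C_\delta\,\frac{g(\epsilon)}\epsilon n_0F_r$, where $C_\delta$ depends only on $\delta$.*

*(b) If everyone uses $\mathrm{RR}_\epsilon$, then $\mathbb E_\theta\|\hat\theta-\theta\|_1\le\alpha$ for every distribution $\theta$.*

*(c) For every $\delta$-admissible common prior there are prizes $A_t\le\bar A_t$ under which, if the others use $\mathrm{RR}_\epsilon$, each individual's unique best response to every query is $\mathrm{RR}_\epsilon$.*

*(d) Under the prizes $\bar A_t$, if the others use $\mathrm{RR}_\epsilon$, an individual with any $\delta$-admissible belief has a unique best response, and it is $\mathrm{RR}_\xi$ for some $\xi\ge\epsilon$.*

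*In particular, under the uniform prior, $B_r^*$ is within absolute constant factors of $\frac{g(\epsilon)}{\epsilon}n_0F_r$.* □

The proof is in Appendix B.

**Remark.** Part (d) is the bias-free condition of [15], restricted to admissible beliefs. If devices do not permit levels above $\epsilon$, the same proof makes $\mathrm{RR}_\epsilon$ an equilibrium for all these beliefs at once.

## 4. APPLICATIONS

We now apply the two theorems to large alphabets, keeping the uniform prior and even $M$. Define

$$B_\infty=\frac{g(\epsilon)M^2}{\epsilon^3\alpha^2}.$$

For fixed $\alpha$, $\epsilon$ and $g$, the minimum budget is of order $M^2(M/\log M)^{\beta_r}$, uniformly in $r$.

| Rounds | Reports needed | Budget needed |
|---|---|---|
| 1 | $M^2$ | $M^{5/2}/(\log M)^{1/2}$ |
| 2 | $M^2$ | $M^{13/6}/(\log M)^{1/6}$ |
| 3 | $M^2$ | $M^{29/14}/(\log M)^{1/14}$ |
| $\log_2\log M$ or more | $M^2$ | $M^2$ |

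The budget is $O(B_\infty)$ if and only if $r\ge\log_2\log M-O(1)$.

The next theorem identifies which parts of this hierarchy depend on the hard budget and on public rounds. The gap between one round and two does not, as long as prizes are not enormous. The later gaps depend on both.

**THEOREM 3.** *Assume the uniform prior, $M$ even, and $\epsilon,\alpha,g$ as in Section 2.*

*(a) Every feasible mechanism has expected total payment at least $cB_\infty$. If it has one round and no single payment exceeds $H$, its expected total payment is at least*

$$cB_\infty\sqrt{\frac{M}{\log\left(3+4\epsilon H/g(\epsilon)\right)}}.$$

*(b) Some feasible two-round mechanism has expected total payment at most $CB_\infty$, with no single payment above $C\sqrt M\,g(\epsilon)/\epsilon$.*

*(c) If individuals can be assigned to rounds at random without learning their assignment, some feasible two-round mechanism has budget at most $CB_\infty$.* □

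The proof is in Appendix C.

## 5. CONCLUSIONS

We determined the minimum budget for learning a discrete distribution from strategic, locally private individuals, up to constants and for every number of public rounds, under the uniform prior in the high-privacy regime. Early reports lower the price of later ones because they let the platform write better tests. The exact constants, the low-privacy regime, asymmetric priors and the cost of eliminating uninformative equilibria remain open.

## APPENDIX A. PROOF OF THEOREM 1

Fix a feasible mechanism and equilibrium with budget $B$. For the analysis, add to $\omega$ any coins that individuals use to select channels. The channel $Q_i$ of individual $i$ and its level $\xi_i\le\epsilon$ are then functions of $\omega$ and the reports of earlier rounds.

Let $\mathcal I_t$ be the set of individuals in rounds $1,\dots,t$, and let $\mathcal H_t$ consist of $\omega$ and their reports. Define

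$$y_t=\frac1{M^2}\,\mathbb E\sum_{i\in\mathcal I_t}\xi_i^2,\qquad b=\frac{\epsilon B}{g(\epsilon)n_0}.$$

Thus $y_0=0$ and $\mathbb E\sum_{\mathcal I_t}(\xi_i/\epsilon)^2=n_0y_t$.

Put $P_i(x;\theta)=\sum_s\theta_sQ_i(x\mid s)$. Given $\omega$, the reports of the first $t$ rounds have likelihood $p_\theta=\prod_{\mathcal I_t}P_i(x_i;\theta)$. We ignore report vectors of probability zero. For the others, $p_\theta$ is a polynomial that is positive on the closed simplex, because the levels are finite. Let

$$\Delta_{s,t}=\partial_s\log p_\Theta-\langle\Theta,\nabla\log p_\Theta\rangle=\sum_{i\in\mathcal I_t}\left(\frac{Q_i(X_i\mid s)}{P_i(X_i;\Theta)}-1\right).$$

Order the individuals by round. Given $\Theta$, the summands are martingale differences, and their squares are at most $(e^{\xi_i}-1)^2\le3\xi_i^2$. Hence

$$\mathbb E[\Delta_{s,t}^2\mid\Theta]\le3\,\mathbb E\Big[\sum_{\mathcal I_t}\xi_i^2\,\Big|\,\Theta\Big].\tag{3}$$

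Write $\varphi(z)=e^z-1-z\ge0$.

**LEMMA 1.** *(i) The mutual information satisfies $I(\Theta;\mathcal H_t)\le6My_t$.*

*(ii) Let $Q$ be a fixed channel of level $\xi\le\epsilon$, let $x$ be a possible output, and put $P(x;\theta)=\sum_s\theta_sQ(x\mid s)$. For every $\lambda>0$,*

$$\mathbb E\,\varphi\left(\lambda\Big(\frac{P(x;\Theta)}{P(x;u)}-1\Big)\right)\le\frac{\xi^2}{\epsilon^2}\,e^{2\lambda^2\epsilon^2/M}.$$

*Proof.* Write $\mathrm{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$ and $\mathrm{Var}_\theta(z)=\sum_s\theta_s(z_s-\langle\theta,z\rangle)^2$. Gross's inequality [12] states that $\mathrm{Ent}(f)\le\frac12\mathbb E[|\nabla f|^2/f]$ under the standard Gaussian measure, for positive $f$ with $\sqrt f$ in the Gaussian Sobolev space $W^{1,2}$.

Represent $\Theta_s=|G_s|^2/|G|^2$, where $G_1,\dots,G_M$ are independent standard Gaussian vectors in $\mathbb R^2$. Then $|G|$ is independent of $\Theta$, and $\mathbb E|G|^{-2}=1/(2M-2)$. For $f$ smooth and positive on the closed simplex, the chain rule gives $|\nabla_Gf(\Theta)|^2=4|G|^{-2}\mathrm{Var}_\Theta(\nabla f)$. Therefore

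$$\mathrm{Ent}(f)\le\frac1{M-1}\,\mathbb E\big[f\,\mathrm{Var}_\Theta(\nabla\log f)\big].\tag{4}$$

(i) The seed is independent of $\Theta$. Given the seed, the mutual information is the sum of $\mathrm{Ent}(p_\Theta)$ over report vectors. By (4) and (3),

$$I(\Theta;\mathcal H_t)\le\frac{\mathbb E\sum_s\Theta_s\Delta_{s,t}^2}{M-1}\le\frac{3M^2y_t}{M-1}\le6My_t.$$

(ii) Let $z_s=Q(x\mid s)/P(x;u)$. These numbers have average $1$ and lie in an interval of length $e^\xi-1$, so $\mathrm{Var}_\theta(z)\le3\xi^2/4$ for every $\theta$.

Let $\Phi(\lambda)=\mathbb Ee^{\lambda\langle z,\Theta-u\rangle}$. Applying (4) to this exponential gives $(\lambda^{-1}\log\Phi)'\le2\xi^2/M$. Since $\mathbb E\Theta=u$, integration yields $\Phi(\lambda)\le e^{2\lambda^2\xi^2/M}$; this is Herbst's argument. The expectation in (ii) equals $\Phi(\lambda)-1$. Conclude with the inequality $e^{qa}-1\le qe^a$, valid for $q\in[0,1]$ and $a\geq 0$. □

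The next lemma is a Bayesian form of the known sample complexity bound, with individual levels. Its proof is a van Trees-type integration by parts.

**LEMMA 2.** *There is an absolute constant $c_1\in(0,1]$ such that $y_r\ge c_1/\alpha^2$.*

*Proof.* Take indices modulo $M$. Let $Y_s=M(\theta_s-\hat\theta_s)$ and $\chi_s=\min\{1,M\theta_s,M\theta_{s+1}\}$, and let $\psi$ clip its argument to $[-5\alpha,5\alpha]$.

Fix the seed and the reports. The function $\chi_s\psi(Y_s)p_\theta$ is Lipschitz in $\theta$. It vanishes at both ends of every chord of the simplex parallel to $e_s-e_{s+1}$. Its derivative along $(e_s-e_{s+1})/M$ therefore integrates to zero. In this direction the derivative of $Y_s$ is $1$, and that of $\chi_s$ is at most $1$ in absolute value. Summing over reports, averaging over the seed and using (3), we get

$$\mathbb E\big[\chi_s\mathbf 1\{|Y_s|<5\alpha\}\big]\le5\alpha\Big(1+\frac{\mathbb E|\Delta_{s,r}-\Delta_{s+1,r}|}M\Big)\le5\alpha\big(1+2\sqrt{3y_r}\big).$$

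We have $\mathbb E\chi_s=\int_0^1(1-2q/M)^{M-1}dq\ge(1-e^{-2})/2>0.43$. By Markov's inequality and feasibility, the average over $s$ of $\mathbb P(|Y_s|\ge5\alpha)$ is at most $1/5$. Since $5\alpha\le0.1$, averaging the display over $s$ gives $0.13\le10\alpha\sqrt{3y_r}$. □

The central step bounds the data that can be bought by round $t$ in terms of what was known before that round.

**LEMMA 3.** *For every $t\ge1$, we have $y_t\le b$ and*

$$y_t\le b\sqrt{48y_{t-1}+8\log(2+6n_0b)/M}.$$

*Proof.* Let $L_i=P_i(X_i;\Theta)/P_i(X_i;u)$. Individual $i$ can deviate by feeding an independent uniform letter into $Q_i$. The resulting channel has level zero. This deviation changes only her own factor in the likelihood, even though later queries may depend on her report. Her expected payment thus becomes $\mathbb E[R_i/L_i]$, also when payments depend on $\Theta$.

The equilibrium condition gives $\mathbb Eg(\xi_i)\le\mathbb E[R_i(1-1/L_i)]$. Summing and using (1),

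$$g(\epsilon)n_0y_t\le\mathbb E\sum_{\mathcal I_t}R_i(1-1/L_i).\tag{5}$$

Since $1-1/L_i\le\log L_i\le\epsilon$, we obtain $y_t\le b$. Since also $1-1/L_i\le L_i-1$, the budget constraint gives

$$g(\epsilon)n_0y_t\le B\,\mathbb E\Psi,\qquad\text{where }\ \Psi=\mathbb E\Big[\max_{\mathcal I_t}(L_i-1)_+\,\Big|\,\Theta,\mathcal H_{t-1}\Big].\tag{6}$$

Let $\mathbb E_\otimes$ denote expectation when $\Theta$ and $\mathcal H_{t-1}$ are drawn independently from their marginals. The variational inequality for relative entropy gives, for $\lambda>0$,

$$\lambda\,\mathbb E\Psi\le I(\Theta;\mathcal H_{t-1})+\log\mathbb E_\otimes e^{\lambda\Psi}.$$

By Jensen's inequality and the bound $e^z\le2+2\varphi(z)$,

$$e^{\lambda\Psi}\le2+2\sum_{\mathcal I_t}\mathbb E\big[\varphi(\lambda(L_i-1))\,\big|\,\Theta,\mathcal H_{t-1}\big].$$

The history $\mathcal H_{t-1}$ determines every channel in this sum. For an individual in a round before $t$ it also determines the report, so Lemma 1(ii) applies directly under $\mathbb E_\otimes$. For an individual in round $t$, the term is a sum over reports with weights $P_i(x;\Theta)\le eP_i(x;u)$, and we apply Lemma 1(ii) to each $x$. Hence

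$$\mathbb E_\otimes\sum_{\mathcal I_t}\mathbb E\big[\varphi(\lambda(L_i-1))\,\big|\,\Theta,\mathcal H_{t-1}\big]\le e\,n_0y_t\,e^{2\lambda^2\epsilon^2/M}.\tag{7}$$

Together with Lemma 1(i) and $y_t\le b$, this yields

$$\mathbb E\Psi\le\frac{6My_{t-1}+\log(2+6n_0b)}\lambda+\frac{2\lambda\epsilon^2}M.$$

Minimize over $\lambda$ and substitute into (6). □

*Proof of Theorem 1.* We must show $b\ge cF_r$. Lemmas 2 and 3 give $b\ge c_1/\alpha^2$. This suffices if $\eta\ge1$, because then $F_r=\alpha^{-2}$. Also, $F_r\le\sqrt M/\alpha^2$ always holds. We may therefore assume $\eta<1$ and $b\le\sqrt M/\alpha^2$.

Then $\log(2+6n_0b)\le4\Lambda$, and Lemma 3 gives $y_t\le7b\sqrt{y_{t-1}+\eta}$. Put $z_t=y_t+\eta$ and $K=7b+1$. Since $\eta\le\sqrt{z_{t-1}}$, we have $z_t\le K\sqrt{z_{t-1}}$, with $z_0=\eta$. Iterating,

$$c_1\alpha^{-2}\le z_r\le K^{2-2^{1-r}}\eta^{2^{-r}}.$$

Raise this to the power $2^r\beta_r=\frac12+\beta_r\le1$. The result is $K\ge c_1\alpha^{-1}(\alpha^2\eta)^{-\beta_r}$. Since $K\le(7+1/c_1)b$, the theorem follows. □

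## APPENDIX B. PROOF OF THEOREM 2

Throughout, everyone except a possible deviator uses $\mathrm{RR}_\epsilon$. We first show that the tests do not contaminate the data.

**LEMMA 4.** *Given $\Theta=\theta$ and everything in earlier rounds, the samples of a round are independent with a common law that depends only on $\theta$. They satisfy $\mathbb EV=\gamma(\theta-u)$ and $\mathbb EV(s)^2=1/2$.*

*Proof.* Fix the key. Given all the coins of the query, $X$ has mean $\tau\langle v,\theta\rangle$. The contribution of the test pairs is a multiple of $\sigma$, which is independent of the other coins. Thus $\mathbb E[X\mid w]=\tau\langle w,\theta\rangle$. The law of $w$ does not depend on the key, so neither does the law of $(X,w)$.

Finally, $\mathbb Ew(s)^2=1/2$ and $\mathbb E[w(s)w(s')]=-1/(2(M-1))$ for $s\ne s'$. These give the stated moments. □

For a key built from $n\ge1$ such samples, define its quality by

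$$\rho_n(\theta)=\frac1{M-1}\sum_{s<s'}(\theta_s-\theta_{s'})\,\mathbb E_\theta\,\kappa(s,s').$$

**LEMMA 5.** *Under every $\delta$-admissible belief, $\mathbb E\rho_n(\Theta)\ge c_0\min\{1,\sqrt{n/n_0}\}$.*

*Proof.* Consider $n'=2j+1$ independent signs with mean $\mu\ge0$. The mean of their majority vanishes at $\mu=0$ and has derivative $n'\binom{2j}j4^{-j}(1-\mu^2)^j$. This derivative is nonnegative, and it is at least $\sqrt{n'}/4$ for $\mu\le1/\sqrt{n'}$. The majority therefore has mean at least $\frac14\min\{1,\sqrt{n'}\mu\}$.

Here $n'\ge n/2$, and the votes have mean $\gamma(\theta_s-\theta_{s'})/2$. In particular every term of $\rho_n(\theta)$ is nonnegative.

Let $d=\|\theta-u\|_1\le2$. The triangle inequality gives $\sum_{s<s'}|\theta_s-\theta_{s'}|\ge Md/2$. Pairs with difference below $d/(2M)$ contribute at most $Md/4$ to this sum. On every other pair, the votes have mean at least $\epsilon d/(20M)$ in the correct direction. The majority then has mean at least $(d/120)\min\{1,\sqrt{n/n_0}\}$ in that direction. Thus

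$$\rho_n(\theta)\ge\frac{d^2}{480}\min\{1,\sqrt{n/n_0}\}.$$

Average over $\Theta$ and use Jensen's inequality. □

Next we solve an individual's problem over all channels. Let $\bar R(\theta,v,x)$ be her expected payment given $\Theta=\theta$, her query $v$ and her report $x$. In PLANT, under a permutation-invariant belief, two symmetries hold.

- The law of $(\Theta,v)$ and the function $\bar R$ are invariant under relabeling the letters of $\theta$ and $v$ together. This is because no step of the mechanism distinguishes between labels.
- The law of $(\Theta,v)$ is invariant under $v\mapsto-v$, and $\bar R(\theta,-v,-x)=\bar R(\theta,v,x)$. To see this, flip her secret sign and her fresh signs.

Define

$$D(\theta,v)=\tfrac12\big(\bar R(\theta,v,1)-\bar R(\theta,v,-1)\big),\qquad \Gamma=\mathbb E\big[D(\Theta,v)\langle v,\Theta\rangle\big],$$

$$\Gamma^*=2\cosh^2(\epsilon/2)\,g'(\epsilon)\le6g(\epsilon)/\epsilon .$$

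**LEMMA 6.** *Suppose the two symmetries hold and $\Gamma\ge\Gamma^*$. For every query, the unique best response is $\mathrm{RR}_\xi$ for some $\xi\ge\epsilon$. If $\Gamma=\Gamma^*$, then $\xi=\epsilon$.*

*Proof.* By the first symmetry, $\mathbb E[\Theta_sD\mid v]$ depends on $(s,v)$ only through $v(s)$. By the second, it is odd in $v$. It therefore equals $\Gamma v(s)/M$. Up to a constant, her payoff from a channel $Q$ is

$$\Gamma\cdot\frac1M\sum_sv(s)\big(2Q(1\mid s)-1\big)-g(\xi(Q)).$$

The factor multiplying $\Gamma$ is the average of $q-q'$, where $q=Q(1\mid s)$ and $q'=Q(1\mid s')$, over all pairs with $v(s)=1$ and $v(s')=-1$.

If $Q$ has finite level $\xi$, then $q\le e^\xi q'$ and $1-q'\le e^\xi(1-q)$. Adding these gives $q-q'\le\tanh(\xi/2)$. For $\xi>0$, equality for all pairs forces $Q=\mathrm{RR}_\xi$.

It remains to maximize $\Gamma\tanh(\xi/2)-g(\xi)$ over $\xi\geq0$. This function is strictly concave and tends to $-\infty$. Its derivative at $\epsilon$ has the sign of $\Gamma-\Gamma^*$. □

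In a round $t\ge2$, the payment is $A_t(1+x\sigma)/2$. Each pair of letters is a test pair with probability $1/(2(M-1))$. Hence

$$\Gamma=\frac{A_t}2\,\mathbb E[\sigma\langle v,\Theta\rangle]=\frac{A_t}4\,\mathbb E\rho_{N_{t-1}}(\Theta).\tag{8}$$

The first round needs a separate calculation.

**LEMMA 7.** *For any integer $1\le\ell\le\lceil M/8\rceil$, with $h,p_0,m$ defined from $\ell$ as in Section 3, we have $p_0\ge32^{-\ell}$. If the key in step 3 is built from at least $n_0$ samples, then a first-round individual with a $\delta$-admissible belief has*

$$\Gamma\ge\frac{A_1}m\cdot\frac{c_0^2}{32}\sqrt{\frac\ell M}.$$

*Proof.* Fix a balanced $k$, and generate a uniform balanced $v$ by orienting a uniform matching at random. Let $J\le M/2$ count the matched pairs on which $k$ takes both signs. Since $\mathbb EJ\ge M/4$, we have $\mathbb P(J\ge M/8)\ge1/3$. Given the matching, $Z=\langle v,k\rangle$ is twice a sum of $J$ fair signs.

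When $J\ge M/8$, split these signs into $\ell$ blocks, each of size at least $\lfloor J/\ell\rfloor\ge M/(16\ell)$. The fourth moment of a sum of $n$ fair signs is at most $3n^2$. By the Paley–Zygmund inequality and symmetry, such a sum is at least $\sqrt n/2$ with probability at least $3/32$. If this happens in every block, then $Z\ge h$. Thus $p_0\ge\frac13(3/32)^\ell\ge32^{-\ell}$.

Now let $k$ be the vector of step 3, let $v$ be the individual's query, and let $N'$ count the other winners in her group. Given $\Theta$, the vector $k$ is independent of the queries and reports of the group, and its law is unaffected by her strategy. For $T=1$ this holds because the group is excluded from the key. For $T\ge2$ it follows from Lemma 4. So $v$ is uniform and independent of $(\Theta,k,N')$.

By exchangeability within the two halves of $k$, we have $\mathbb E[v\mid k,Z]=Zk/M$. Using also the symmetry $v\mapsto-v$,

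$$\Gamma=A_1\,\mathbb E\frac{\mathbf 1\{Z\ge h\}\langle v,\Theta\rangle}{1+N'}=A_1\,\frac{\mathbb E[Z\mathbf 1\{Z\ge h\}]}M\ \mathbb E\frac{\langle k,\Theta\rangle}{1+N'}.$$

Lemma 5 gives $\mathbb E\langle k,\Theta\rangle\ge c_0$. Another member $j$ can win only if $|\langle v_j,k\rangle|\ge h$, so $\mathbb P(N'\ge1)\le2p_0(m-1)\le c_0/2$. Since $|\langle k,\Theta\rangle|\le1$, the last expectation in the display is at least $c_0/2$.

Therefore $\Gamma\ge A_1p_0hc_0/(2M)$. Substituting $p_0\ge c_0/(4m)$ and $h=\sqrt{M\ell}/4$ completes the proof. □

*Proof of Theorem 2.*

**Schedule.** Since $\alpha F_r\ge1/\alpha$, the sequence (2) is decreasing. Direct calculation gives

$$a_0=\alpha^{-2},\qquad a_1\le\frac1{16},\qquad\frac{a_j}{\sqrt{a_{j+1}}}=2^{2-j}F_r,\qquad a_r\le\alpha^{-2}(\alpha F_r)^{-1/\beta_r}\le\eta.\tag{9}$$

Thus $T\le r$ and $N_T\ge16n_0/\alpha^2$. By Lemma 7 and $M/(\alpha\epsilon)\ge100$,

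$$m\le32^\ell\le\frac{32M}{\alpha\epsilon}\le\frac{n_0}{\alpha^2}.$$

Every key in step 3 is therefore built from at least $N_T-m\ge n_0$ samples.

**Accuracy.** By Lemma 4, $\hat\theta$ is unbiased, and

$$\mathbb E_\theta\|\hat\theta-\theta\|_1\le\frac{M}{\gamma\sqrt{2N_T}}\le\frac{5\alpha}{\sqrt{32}}\le\alpha.$$

This proves (b).

**Incentives.** Set

$$\bar A_1=\frac{32m\Gamma^*}{c_0^2}\sqrt{\frac M\ell},\qquad\bar A_t=\frac{4\Gamma^*}{c_0\sqrt{a_{T-t+1}}}\quad(t\ge2).$$

For $t\ge2$ we have $N_{t-1}\ge n_0a_{T-t+1}$ and $a_{T-t+1}\le1$. By (8) and Lemmas 5 and 7, these prizes give $\Gamma\ge\Gamma^*$ in every round, under every $\delta$-admissible belief. Lemma 6 proves (d).

Under a common prior, $\Gamma$ is the same for all individuals of round $t$. It is proportional to $A_t$ and does not involve the other prizes. Lowering each $A_t$ until $\Gamma=\Gamma^*$ proves (c).

**Budget.** For $j<T$ we have $n_0a_j\ge1$, so $N_t\le17n_0a_{T-t}$ for $t\ge2$. By (9),

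$$\sum_{t\ge2}N_t\bar A_t\le C_\delta\Gamma^*n_0\sum_{j\ge0}2^{2-j}F_r.$$

For the first round, $N_1\le16n_0a_{T-1}+m$. Moreover $\ell\ge1$ and $\ell/M\ge\min\{1,\eta\}/8\ge a_T/8$. Each group receives at most $\bar A_1$, so the round costs at most

$$\frac{N_1}m\bar A_1\le C_\delta\Gamma^*\left(\frac{n_0a_{T-1}}{\sqrt{a_T}}+m\sqrt M\right).$$

The first term in parentheses is at most $4n_0F_r$ by (9). The second is at most $32M^{3/2}/(\alpha\epsilon)\le32n_0F_r$. Since $\Gamma^*\le6g(\epsilon)/\epsilon$, this proves (a).

The final assertion follows from (a)–(c) with $\delta=1/2$, together with Theorem 1. □

## APPENDIX C. PROOF OF THEOREM 3

(a) Use the notation of Appendix A. Let $\Pi=\mathbb E\sum_iR_i$ and $n=n_0y_r$, so that $n\ge c_1n_0/\alpha^2$ by Lemma 2. Inequality (5) gives $g(\epsilon)n\le\epsilon\Pi$, which is the first claim.

Now let $r=1$, and put

$$\nu=\frac{2\epsilon}{\sqrt M},\qquad K=3+\frac{4\epsilon H}{g(\epsilon)},\qquad q=\nu\sqrt{2\log K},\qquad\lambda=\frac q{\nu^2}.$$

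From (5) and $0\le R_i\le H$,

$$g(\epsilon)n\le q\Pi+H\sum_i\mathbb E(L_i-1-q)_+.$$

For $z\ge z_0\ge2$ we have $z-z_0\le e^{z-z_0-1}\le2e^{-z_0-1}\varphi(z)$. Apply this with $z_0=\lambda q=2\log K\ge2$. In the first round the history is independent of $\Theta$, so (7) holds under the true law. This gives

$$\sum_i\mathbb E(L_i-1-q)_+\le\frac{2n}\lambda\,e^{-\lambda q+\lambda^2\nu^2/2}=\frac{2n\nu^2}{qK}\le\frac{2\epsilon n}K.$$

Since $2\epsilon H/K\le g(\epsilon)/2$, we conclude that $\Pi\ge g(\epsilon)n/(2q)$, which is the second claim.

(b) Run PLANT with $\delta=1/2$, $T=2$, $\ell=1$, $N_1=\lceil n_0\rceil$ and $N_2=\lceil16n_0/\alpha^2\rceil$. Here $m=1$, because $p_0\ge1/32$.

Make one change. The platform privately tosses a coin that lands heads with probability $M^{-1/2}$. On heads it proceeds as usual. On tails it calls nobody in round 1, draws the second-round queries from uniformly random keys, and pays nobody. Accuracy holds in both cases by Lemma 4, and the two symmetries are preserved.

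A first-round individual who is called has $\Gamma\ge cA_1/\sqrt M$ by Lemma 7. A second-round individual does not see the coin, and has $\Gamma\ge c_0A_2/(4\sqrt M)$ by (8) and Lemma 5. Prizes of at most $C\Gamma^*\sqrt M$ therefore give $\Gamma=\Gamma^*$ in both rounds, and Lemma 6 applies. They are paid only on heads, so the expected total is at most $C\Gamma^*(N_1+N_2)\le CB_\infty$.

(c) Let $N=\lceil16n_0/\alpha^2\rceil$, and secretly split $2N$ individuals into two rounds of size $N$, uniformly at random. Use steps 1, 2 and 4 of PLANT, and pay nothing in round 1.

The two symmetries again hold. Each individual is in round 2 with probability $1/2$, so (8) and Lemma 5 give $\Gamma\ge c_0A_2/8$. A prize of at most $8\Gamma^*/c_0$ makes $\Gamma=\Gamma^*$. By Lemmas 4 and 6 the mechanism is feasible, and its budget is at most $8N\Gamma^*/c_0\le CB_\infty$. □
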